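# Beyond Error Recursions: Greedy Separable Approximation through Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy fitting of separable models comes with an approximation rate that does not depend on the dimension. Liu and Hiabu (2026) show that $r$ orthogonal greedy steps over non-negative rank-1 products approximate an anchored function of mixed smoothness to within $2M/\sqrt r$, where $M$ is the $L^1$ norm of its highest mixed derivative. Their proof discretizes an integral representation and then invokes a general theorem, which is itself proved by solving a nonlinear recursion. We give a self-contained proof that needs neither the discretization nor the recursion. Gram–Schmidt orthogonalization, with the target placed before the selected atoms, produces $r+1$ approximants whose errors are pairwise orthogonal and have norm at most $M$. Their mean has error at most $M/\sqrt{r+1}$, and the least-squares fit is at least as good.

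## 1. Introduction

A rate of $1/\sqrt r$ usually has a plain explanation: $r$ uncorrelated errors have been averaged. The orthogonal greedy algorithm (OGA) achieves this rate, yet it is deterministic, each atom depends on all earlier ones, and every coefficient changes at every step. Its standard analysis therefore follows the error from one step to the next and extracts the rate from a recursive inequality.

This analysis underlies the main theorem on Tensor Separation Learning (TSL), the regression model of Liu and Hiabu (2026, Proposition 6.1 and Theorem H.2). For an anchored $f\in\mathcal W^{(1,1)}_{\mathrm{mix}}([0,1]^p)$ and an absolutely continuous feature distribution $P_X$, that theorem states that the OGA iterates satisfy

$$
\|f-f_r\|_{L^2(P_X)}\le \frac{2M}{\sqrt r},\qquad M:=\|D_{(1,\dots,1)}f\|_{L^1([0,1]^p)}. \tag{1}
$$

We show that averaging explains this rate too. The paper makes two contributions:

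- **A Proof by Averaging**: We prove (1) using Fubini's theorem, Gram–Schmidt and Pythagoras, with no result on greedy approximation taken as input. The complete argument is in Appendix A.1. It gives the bound $M/\sqrt{r+1}$ for every $P_X$.
- **Inexact Selection**: An exact greedy choice need not exist in the TSL dictionary. Changing the weights in the average covers inexact choices, and gives (1) for a version of the algorithm that can always be run.

## 2. Related Work

### 2.1 Rates for Orthogonal Greedy Approximation

The OGA rate on the convex hull of a dictionary is due to DeVore and Temlyakov (1996), and Temlyakov (2000) extended it to inexact selection. Barron et al. (2008) present the argument with the factor $(r+1)^{-1/2}$ in their Theorem 2.1 and treat general targets in their Theorem 2.3. Later analyses also proceed through a recursion for the error (Siegel and Xu, 2022; Li and Siegel, 2024; Berná et al., 2026). Our constants are the classical ones, and our contribution is the proof.

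### 2.2 Integral Representations

We take the representation of $f$ by orthant indicators from Liu and Hiabu (2026). It is well known that an integral mixture of atoms can be treated like a finite combination, with the $L^1$ norm of the weight in place of the sum of absolute coefficients (see Kainen and Kůrková, 2009). Our use of Fubini's theorem is an instance of this principle.

### 2.3 Averaging and Orthogonal Residuals

Maurey's argument (Pisier, 1981) averages independently sampled atoms, and Jones (1992) gave a deterministic counterpart for the relaxed greedy algorithm. We borrow the averaging, but apply it inside the span that OGA selects.

The functions we average are known in numerical linear algebra as *orthogonal residual* approximants. Their relation to least-squares approximants is classical for Krylov methods (Brown, 1991; Cullum and Greenbaum, 1996) and extends to nested subspaces of a Hilbert space (Eiermann and Ernst, 2001). What we add is that greedy selection bounds the error of every such approximant by $M$. We know of no earlier proof of the OGA rate along these lines.

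## 3. Overhead of the Existing Proofs

**Discretization.** Liu and Hiabu partition the cube and replace the integral representation by finite sums. They prove convergence of these sums by two applications of dominated convergence and bound their variation norms. They then apply Theorem 2.3 of Barron et al. (2008) to each sum and pass to the limit.

**Recursion.** The shortest route we know from existing results skips the discretization by inserting Fubini's theorem into the DeVore–Temlyakov proof. This gives the correlation bound in (7) below, which we also use. That route must then estimate the decrease of the error in one step and combine the two inequalities into

$$
a_k\le a_{k-1}\bigl(1-a_{k-1}/M^2\bigr),\qquad a_k:=\|f-f_k\|_{L^2(P_X)}^2 .
$$

A separate lemma on numerical sequences, proved by induction, turns this into the rate.

Our proof has no one-step estimate, recursion or sequence lemma. It never compares the errors of two iterates. It exhibits a single function in the selected span that already has the required accuracy.

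## 4. Method

Let $P_X$ be a Borel probability measure on $\mathcal X=[0,1]^p$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(P_X)$, and $[p]=\{1,\dots,p\}$.

### 4.1 Target Class

The space $\mathcal W^{(1,1)}_{\mathrm{mix}}(\mathcal X)$ contains the functions whose weak derivatives $D_{\boldsymbol\alpha}f$, $\boldsymbol\alpha\in\{0,1\}^p$, are all Lebesgue integrable. We identify such a function with its continuous representative, so that boundary values make sense. It is *anchored* if it vanishes on each face $\{x_j=0\}$.

For anchored $f$, put $c=D_{(1,\dots,1)}f$ and $M=\int_{\mathcal X}|c(t)|\,dt$. The fundamental theorem of calculus gives

$$
f(x)=\int_{\mathcal X}c(t)\,h_t(x)\,dt,\qquad h_t(x):=\prod_{j=1}^p\mathbf 1(t_j\le x_j). \tag{2}
$$

In particular $|f|\le M$, so $\|f\|\le M$. This standard identity is also the starting point of the original proof. For completeness, Appendix B verifies it for weak derivatives.

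### 4.2 Greedy Fitting

The dictionary $\mathcal D_p^+$ consists of the non-negative products $g(x)=\prod_{j=1}^p s_j(x_j)$ with $\|g\|=1$, where each $s_j$ is a step function with finitely many pieces. Starting from $V_0=\{0\}$, $f_0=0$ and $\rho_0=f$, OGA sets

$$
g_k\in\operatorname*{arg\,max}_{g\in\mathcal D_p^+}|\langle\rho_{k-1},g\rangle|,\qquad V_k=\operatorname{span}\{g_1,\dots,g_k\},\qquad \rho_k=f-f_k,
$$

where $f_k$ is the orthogonal projection of $f$ onto $V_k$.

Each $h_t$ is a non-negative product of step functions with $\|h_t\|\le1$. As an element of $L^2(P_X)$, it is therefore an atom times a number in $[0,1]$. Hence

$$
|\langle\rho_{k-1},h_t\rangle|\le|\langle\rho_{k-1},g_k\rangle|\qquad\text{for all }t\in\mathcal X. \tag{3}
$$

This is the only consequence of greedy selection that we use.

## 5. Theoretical Analysis

**Proposition 5.1 (Approximation Rate).** *Let $P_X$ be any Borel probability measure on $[0,1]^p$, and let $f\in\mathcal W^{(1,1)}_{\mathrm{mix}}(\mathcal X)$ be anchored. Every $r$-step run of OGA over $\mathcal D_p^+$ satisfies*

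$$
\|f-f_r\|\le\frac{M}{\sqrt{r+1}}. \tag{4}
$$

*In particular, (1) holds.*

Appendix A.1 gives the proof. The idea is to regress each new atom on the target and the earlier atoms. The regression residuals are pairwise orthogonal and have norm at most one. Greedy selection forces the coefficient of the target to be at least $1/M$ in absolute value. Solving each regression equation for the target therefore gives approximants with orthogonal errors of norm at most $M$, which we average.

Like (1), Proposition 5.1 presupposes that the greedy maxima are attained, and this can fail. Take $p=1$, $P_X$ uniform and $f(x)=x$. Non-negative step functions approximate $f$, so the first supremum equals $\|f\|$. Equality in Cauchy–Schwarz would force $g_1=f/\|f\|$, which is not a step function. The weak selection rule of Temlyakov (2000) removes this obstacle.

**Proposition 5.2 (Inexact Selection).** *In the setting of Proposition 5.1, suppose only that the atoms $g_k\in\mathcal D_p^+$ satisfy*

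$$
|\langle\rho_{k-1},g_k\rangle|\ge\gamma_k\sup_{g\in\mathcal D_p^+}|\langle\rho_{k-1},g\rangle|,\qquad 0<\gamma_k\le1. \tag{5}
$$

*Then $\|f-f_r\|\le M\bigl(1+\sum_{k=1}^r\gamma_k^2\bigr)^{-1/2}$.*

The proof, in Appendix A.2, uses a weighted average. For $\gamma_k=\tfrac12$, an atom satisfying (5) always exists. The bound is then $2M/\sqrt{r+4}$, which still implies (1).

## 6. Discussion

*Limitations.* The results concern approximation at the population level. We do not show that the tree-based fitting procedure of TSL satisfies (5), and we make no claim about estimation from samples. The proof also relies on refitting all coefficients, since it compares $f_r$ with another element of $V_r$.

*Future work.* We test the selected atoms only against orthant indicators. The dictionary $\mathcal D_p^+$ is much larger, and it would be interesting to know whether this makes OGA converge faster for fixed $p$.

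## 7. Conclusion

The span selected by OGA contains $r+1$ approximants with bounded, pairwise orthogonal errors. The approximation theorem for TSL follows by taking their mean.

## A. Proofs of the Approximation Results

### A.1 Approximation Rate

**Theorem A.1 (restated from Proposition 5.1).** *For anchored $f\in\mathcal W^{(1,1)}_{\mathrm{mix}}(\mathcal X)$, every $r$-step run of OGA over $\mathcal D_p^+$ satisfies $\|f-f_r\|\le M/\sqrt{r+1}$.*

*Proof.* We may assume $f\notin V_r$, so that none of $\rho_0,\dots,\rho_r$ is zero. Apply Gram–Schmidt, without normalizing, to $f,g_1,\dots,g_r$ in this order. That is, subtract from $g_k$ its orthogonal projection onto $\mathbb Rf+V_{k-1}$. This gives pairwise orthogonal vectors $f,z_1,\dots,z_r$ with

$$
z_k=g_k-\beta_kf-v_k,\qquad \beta_k\in\mathbb R,\quad v_k\in V_{k-1},\quad \|z_k\|\le1. \tag{6}
$$

The residual $\rho=\rho_{k-1}$ lies in $\mathbb Rf+V_{k-1}$, so it is orthogonal to $z_k$. It is also orthogonal to $V_{k-1}$. Hence $\langle\rho,f\rangle=\|\rho\|^2$, and (6) gives $\langle\rho,g_k\rangle=\beta_k\|\rho\|^2$. By (2) and (3),

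$$
\|\rho\|^2=\langle\rho,f\rangle=\int_{\mathcal X}c(t)\,\langle\rho,h_t\rangle\,dt\le M\,|\langle\rho,g_k\rangle|=M\,|\beta_k|\,\|\rho\|^2, \tag{7}
$$

where Fubini's theorem applies because $|c(t)\rho(x)|$ is integrable for $dt\otimes P_X$. Thus $M|\beta_k|\ge1$.

Put $q_0=0$ and $q_k=(g_k-v_k)/\beta_k$ for $k\in[r]$. These functions lie in $V_r$. Their errors $f-q_0=f$ and $f-q_k=-z_k/\beta_k$ are pairwise orthogonal and have norm at most $M$. Since $f_r$ is the point of $V_r$ closest to $f$,

$$
\|f-f_r\|^2\le\Bigl\|f-\frac1{r+1}\sum_{k=0}^rq_k\Bigr\|^2=\frac1{(r+1)^2}\sum_{k=0}^r\|f-q_k\|^2\le\frac{M^2}{r+1}.\qquad\square
$$

### A.2 Inexact Selection

*Proof of Proposition 5.2.* Follow the proof above. Under (5), the inequalities in (3) and (7) hold with an extra factor $1/\gamma_k$ on the right, so $M|\beta_k|\ge\gamma_k$. With $\gamma_0:=1$, the pairwise orthogonal errors satisfy $\|f-q_k\|\le M/\gamma_k$ for $0\le k\le r$. Writing $\Gamma=\sum_{k=0}^r\gamma_k^2$, we obtain

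$$
\|f-f_r\|^2\le\Bigl\|f-\sum_{k=0}^r\frac{\gamma_k^2}{\Gamma}\,q_k\Bigr\|^2=\sum_{k=0}^r\frac{\gamma_k^4}{\Gamma^2}\,\|f-q_k\|^2\le\frac{M^2}{\Gamma}.\qquad\square
$$

## B. Integral Representation Details

This appendix records the standard calculus fact behind (2), which both routes in Section 3 also require.

**Proposition B.1.** *Every $f\in\mathcal W^{(1,1)}_{\mathrm{mix}}(\mathcal X)$ has a continuous representative on $\mathcal X$. If this representative is anchored, then (2) holds at every $x\in\mathcal X$.*

*Proof.* Write $\|\varphi\|_{\mathcal W}=\sum_{\boldsymbol\alpha\in\{0,1\}^p}\|D_{\boldsymbol\alpha}\varphi\|_{L^1(\mathcal X)}$. For $S\subseteq[p]$, let $x^S$ be $x$ with the coordinates outside $S$ set to zero. A smooth function $u$ on $[0,1]$ satisfies $|u(s)|\le\int_0^1(|u|+|u'|)$ and $\int_0^su'=u(s)-u(0)$. Applying these in each coordinate of a smooth $\varphi$ on $\mathcal X$ gives

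$$
\sup_{\mathcal X}|\varphi|\le\|\varphi\|_{\mathcal W},\qquad
\int_{\mathcal X}D_{(1,\dots,1)}\varphi(t)\,h_t(x)\,dt=\sum_{S\subseteq[p]}(-1)^{p-|S|}\varphi(x^S). \tag{8}
$$

Dilate $f$ slightly about the centre of the cube, so that it is defined on a neighbourhood of $\mathcal X$, and mollify. Dilations and mollifications converge in $L^1$, for $f$ and for each $D_{\boldsymbol\alpha}f$, so this yields smooth $\varphi_n$ with $\|\varphi_n-f\|_{\mathcal W}\to0$.

By the inequality in (8), the $\varphi_n$ converge uniformly, and their limit is a continuous representative of $f$. The identity in (8) passes to this limit. Anchoring removes every term with $S\ne[p]$, which leaves (2). $\square$

When $P_X$ is absolutely continuous, as in Liu and Hiabu (2026), all representatives of $f$ define the same element of $L^2(P_X)$. Working with the continuous one therefore loses no generality.
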